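# Minimal Current Fluctuations for the Totally Asymmetric Simple Exclusion Process

Claude

*Autonomous unpublished manuscript*

**Abstract**: We determine how small the current fluctuations of the TASEP can be made through the choice of initial conditions. The time at which the $n$-th particle crosses a given bond has variance at least $(2\pi^2/3-o(1))(n/\log n)^{2/3}$, for every initial measure under which this time is finite. The constant is sharp, and every asymptotically minimizing sequence of initial measures has Gumbel fluctuations. We prove the corresponding sharp bound for the current at time $t$, among initial measures with a given macroscopic step profile and positive mean current. For translation invariant ergodic initial measures with density in $(0,1)$, the lower bound holds without the logarithm.

## 1 Introduction

In the totally asymmetric simple exclusion process (TASEP) each site of $\mathbb Z$ holds a particle or a hole, and each particle exchanges with a hole to its immediate right at rate 1. The initial configuration $\eta\in\{0,1\}^{\mathbb Z}$ may be random. Let $N_t$ count the jumps across the bond $(0,1)$ up to time $t$, and let $T_n=\inf\{t:N_t\ge n\}$.

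Prähofer and Spohn [PS] studied $N_t$ for two-sided Bernoulli and alternating initial conditions. Their list of limit laws consists of Gaussian laws on the scale $t^{1/2}$ and of several non-Gaussian laws on the scale $t^{1/3}$. They close by asking whether the list is complete. We consider the extremal form of this question: how far below $t^{1/3}$ can an initial condition push the fluctuations, and which law appears at the bottom?

A heuristic computation suggests the answer. $T_n$ is the maximal weight of a directed polymer whose end point ranges over a curve determined by $\eta$. Windows of width $n^{2/3}$ on this curve contribute almost independent terms, with upper tail $\exp(-\frac43u^{3/2})$ on the scale $2^{4/3}n^{1/3}$. If $M$ windows compete on equal terms, their maximum sits at $\frac43u^{3/2}=\log M$ and fluctuates only by $1/(2\sqrt u)$. There is room for about $n^{1/3}$ windows, which gives the scale $2(n/\log n)^{1/3}$. The real task is to show that no curve does better, however rough or lopsided it is.

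Our results, stated fully in Section 7, are as follows.

(i) The infimum over all initial measures $\mu$ with $T_n<\infty$ almost surely satisfies
$$\inf_\mu\operatorname{Var}_\mu(T_n)\sim\frac{2\pi^2}{3}\Big(\frac n{\log n}\Big)^{2/3}.$$
Along any asymptotically minimizing sequence, $T_n$ is asymptotically Gumbel.

(ii) For $N_t$ some hypothesis is needed, since a finite system has $\operatorname{Var}N_t\to0$. Fix macroscopic densities $\rho_->0$ to the left and $\rho_+<1$ to the right, and let $j$ be the resulting mean current. The smallest asymptotic variance of $N_t$ among initial measures with this profile, which may depend on $t$, is
$$\frac{\pi^2}{6}\Big(\frac{j^2\,t}{2\log t}\Big)^{2/3}.$$
This one formula covers every phase in the diagram of [PS]. If $\rho_-=\rho_+$, a single deterministic configuration attains it along a sequence of times.

(iii) If $\mu$ is translation invariant and ergodic with density $\rho\in(0,1)$, then $\operatorname{Var}N_t\ge c(\rho)t^{2/3}$ for large $t$. No mixing assumption is needed.

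The step conjecture of [PS] was proved by Ben Arous and Corwin [BC], and the stationary case by Ferrari and Spohn [FS]. For Bernoulli initial data the order of the variance was found in [BCS, BS]. Initial data that converge under KPZ scaling lead to infinitely many further laws on the scale $t^{1/3}$ [CLW, CFS, MQR]. These results concern one scaling limit at a time, and we know of no earlier lower bound which is uniform over all initial conditions.

The mechanism behind our examples has precedents. Ferrari and Nejjar [FN] found the maximum of two independent Tracy–Widom variables at a shock. The growth of the maxima of Airy processes over long intervals is determined in [BB]. Chen and Pu [CP] prove a Gumbel limit for the maximum of the Airy$_1$ process, which they note also follows from persistence estimates of Ferrari and Liu. The main point here is the matching lower bound. It rests on an exact inequality for hazard rates, proved in Section 3.

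## 2 Last passage percolation with a general boundary

Points $v=(m,k)\in\mathbb N^2$, $\mathbb N=\{1,2,\dots\}$, are called cells and are ordered coordinatewise. We write $\mathbf 1=(1,1)$ and $|v|=m+k$. The weights $w(v)$ are independent exponentials of mean 1. $G(z,v)$ is the maximal weight of an up/right path from $z$ to $v$, end points included, and a maximizing path is a geodesic. Set $G(v)=G(\mathbf 1,v)$. For a finite set $A$ of cells put
$$G(A)=\max_{v\in A}G(v),\qquad F_A(x)=\mathbb P(G(A)\le x).$$
The *diagram* of $A$ is the union of the rectangles $[\mathbf 1,v]$, $v\in A$. Only the maximal elements of $A$ matter for $G(A)$, and they form an antichain.

The initial height function is given by $h(0)=0$ and $h(y)-h(y-1)=1-2\eta_y$. Set
$$v_n(y)=\Big(n-\frac{h(y)+y}2,\;n-\frac{h(y)-y}2\Big),\qquad A_n=\{v_n(y):y\in\mathbb Z\}\cap\mathbb N^2 .$$
The diagram of $A_n$ is $D_n=\{(m,k)\in\mathbb N^2:m+k\le 2n-h(k-m)\}$. We recall the standard correspondence, see [J, CLW].

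**Proposition 2.1.** *Let $\eta$ be deterministic, with at least $n$ particles in $y\le0$ and at least $n$ holes in $y\ge1$. Then $A_n$ is finite, $(n,n)\in A_n$, and $T_n=G(A_n)$ in distribution. For all other $\eta$, $T_n=\infty$.*

*Proof*: Number the particles from right to left, with particle 1 the first one in $y\le0$. Number the holes from left to right, with hole 1 the first one in $y\ge1$. Then $T_n$ is the time at which particle $n$ and hole $n$ exchange. Hole $n+1-m$ lies initially to the right of particle $n+1-k$ exactly when $(m,k)\in D_n$. This pair exchanges an exponential time after the pairs $(m+1,k)$ and $(m,k+1)$ have both done so, where pairs outside $D_n$ impose no constraint. This is the recursion for $G(D_n)$, run towards $\mathbf 1$. $\square$

To build examples we use, for $v=(m,k)$, the wedge
$$W_{n,v}(y)=2n-m-k+|y-k+m|. \tag{2.1}$$
If $W_{n,v}(0)=2(n-m\wedge k)\ge0$, then $h\wedge W_{n,v}$ is again a height function. Replacing $h$ by it adds the rectangle $[\mathbf 1,v+r\mathbf 1]$ to $D_{n+r}$, for every $r$.

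The shape function, direction, current and fluctuation scale of a cell are
$$g(v)=(\sqrt m+\sqrt k)^2,\qquad a(v)=\frac{\sqrt m}{\sqrt m+\sqrt k},\qquad p=a(1-a),\qquad \sigma=(g/p)^{1/3}.$$
The derivative of $g$ along $\mathbf 1$ is $1/p$. Also $(4g)^{1/3}\le\sigma\le Cg^{1/2}$ and $(p\sigma)^3\ge(m\wedge k)/4$. For $0<b<1$ the linear form $\ell_b(v)=m/b+k/(1-b)$ satisfies
$$\ell_b(v)-g(v)=g(v)\,\frac{(a(v)-b)^2}{b(1-b)}. \tag{2.2}$$

We use three known facts.

**(a)** $G(v)$ is distributed as the largest eigenvalue of a complex $m\times k$ Wishart matrix [J]. As $m\wedge k\to\infty$, with arbitrary aspect ratio, $(G(v)-g(v))/\sigma(v)$ converges in distribution to the Tracy–Widom variable $\xi_{\rm GUE}$. Moreover $-\log\mathbb P(\xi_{\rm GUE}>u)\sim\frac43u^{3/2}$ [RRV, Theorems 1.3, 1.4].

**(b)** For $0<b<b'<1$,
$$\mathbb E\,e^{(b'-b)G(v)}\le\exp\int_b^{b'}\ell_x(v)\,dx .$$
Equality holds once boundary weights of rates $b'$ and $1-b$ are added along the axes [R, EJS].

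**(c)** For all $v$ and $u\ge1$, $\mathbb P(|G(v)-g(v)|\ge u\sigma(v))\le Ce^{-cu}$. For $u\sigma\le g$ this follows from [LR, Theorem 2]. Larger $u$ are covered by monotonicity and by (b) with $b=\frac14$, $b'=\frac34$.

Throughout, $t$ is large and
$$L=\log t,\qquad\omega=t^{-1/3}L^6 .$$
The constants $c,C$ may depend on parameters declared fixed, but never on $t$ or on the cells involved. Let $\Omega_t$ be the event that
$$|G(z,z')-g(d)|\le L^2\sigma(d),\qquad d=z'-z+\mathbf 1,$$
for all cells $z\le z'$ in $[1,4t]^2$. By (c), $\mathbb P(\Omega_t^c)$ decays faster than any power of $t$.

## 3 The hazard rate

For a diagram $D$, let $\mathcal C_D$ be the cone of nonnegative nondecreasing functions on $D$. A cell $v\in D$ is a border cell if $v+\mathbf 1\notin D$. The following form of the RSK correspondence is known, see [Pak]. We include the short proof.

**Lemma 3.1.** *There is a random $\tau\in\mathcal C_D$ with $\tau(v)=G(v)$ at all border cells, whose density on $\mathcal C_D$ is the exponential of a linear form.*

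*Proof*: We construct a volume preserving bijection $w\mapsto\tau$ from $\mathbb R_+^D$ to $\mathcal C_D$ such that at each border cell
$$\tau(v)=G(v),\qquad S(v):=\sum_{r\ge0}\tau(v-r\mathbf 1)=\sum_{z\le v}w(z),$$
with $\tau=0$ outside $\mathbb N^2$. We add cells one at a time. When a new maximal cell $v$ is added, put $\tau(v)=w(v)+\tau(v-e_1)\vee\tau(v-e_2)$. At each cell $z=v-r\mathbf 1$, $r\ge1$, replace $\tau(z)$ by
$$\tau(z-e_1)\vee\tau(z-e_2)+\tau(z+e_1)\wedge\tau(z+e_2)-\tau(z).$$
This reflects $\tau(z)$ in its allowed interval, so the map remains a volume preserving bijection. Summing along the diagonal gives
$$S_{\rm new}(v)=w(v)+S(v-e_1)+S(v-e_2)-S_{\rm old}(v-\mathbf 1),$$
which is the recursion for rectangular sums. Finally, $\sum_Dw$ is a signed sum of rectangular sums at border cells, so it is linear in $\tau$. $\square$

We use the FKG inequality in the following form [KR]. If a probability density is a product of functions of single coordinates times the indicator of a sublattice of $\mathbb R^d$, then increasing events are positively correlated.

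Let $\lambda_A=F_A'/(1-F_A)$ be the hazard rate of $G(A)$, and $\lambda_v$ that of $G(v)$.

**Proposition 3.2.** *Let $A$ be a finite antichain.*

(i) *Each $\lambda_v$ is nondecreasing, and $\lambda_A(x)\le\max_{v\in A}\lambda_v(x)$ for almost every $x$.*

(ii) *For $B\subset A$ and $0<x<x'$,*
$$\mathbb P\big(G(A\setminus B)\le x,\ G(B)\le x'\big)\le F_A(x)\,F_B(x')/F_B(x).$$

*Proof*: Apply Lemma 3.1 to the diagram of $A$. All cells of $A$ are border cells. The density of $\tau$ is log-concave, so the density $f_v$ of $\tau(v)$ is log-concave by Prékopa's theorem [Pr], compare [BKM]. Hence $\lambda_v$ is nondecreasing.

Fix $v\in A$ and put $\zeta=\tau-\tau(v)$. Given $\tau(v)=x$, the law $\nu_x$ of $\zeta$ has a density proportional to the exponential of a fixed linear form on the sublattice
$$\{\zeta\text{ nondecreasing},\ \zeta(v)=0,\ \zeta(\mathbf 1)\ge-x\}.$$
So for $x<x'$, $\nu_x$ is $\nu_{x'}$ conditioned on the increasing event $\{\zeta(\mathbf 1)\ge-x\}$. The cell $v$ is the maximizer in $A$ exactly on the decreasing event $\{\zeta\le0\}$. By FKG, $\pi_v(x)=\nu_x(\zeta\le0)$ is therefore nondecreasing in $x$. It follows that
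$$1-F_A(x)=\sum_v\int_x^\infty f_v\,\pi_v\ \ge\ \sum_v\pi_v(x)\,\mathbb P(G(v)>x).$$
On the other hand $F_A'(x)=\sum_v\lambda_v(x)\,\pi_v(x)\,\mathbb P(G(v)>x)$. This proves (i).

For (ii), condition $\tau$ on the sublattice $\{\tau\le x'\text{ on }B\}$. Then apply FKG to the decreasing events $\{\tau\le x\text{ on }A\setminus B\}$ and $\{\tau\le x\text{ on }B\}$. $\square$

Monotonicity in a pinned value is also a tool in the work of Ganguly and Hegde [GH] on upper tails of line ensembles. What matters for us is that (i) loses nothing in the number of cells. If $\lambda_v(x+s)\le\kappa$ for all $v\in A$, then
$$\mathbb P(G(A)>x+s)\ge e^{-\kappa s}\,\mathbb P(G(A)>x),\qquad \mathbb P(x<G(A)\le x+s)\le\kappa s. \tag{3.1}$$

## 4 Tails and geodesics

The estimates in this section are of a familiar kind. For bounded aspect ratio, the first statement below is contained in [BBBK]. We need it for all aspect ratios.

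**Lemma 4.1.** *If $u\to\infty$ and $u^{3/2}/(m\wedge k)\to0$, then, with $g=g(v)$ and $\sigma=\sigma(v)$,*
$$-\log\mathbb P(G(v)>g+u\sigma)\sim\tfrac43u^{3/2},\qquad \sigma\lambda_v(g+u\sigma)\sim2\sqrt u .$$

*Proof*: Use (b) with $b,b'=a(v)\mp\sqrt u/\sigma$. Since $\sqrt u/\sigma=o(p)$, (2.2) shows that the integral equals $(b'-b)g+(\frac23+o(1))u^{3/2}$. Markov's inequality then bounds the probability by $\exp(-(\frac43-o(1))u^{3/2})$.

For the converse fix $K>0$. Put $R=\lceil(u/K)^{3/2}\rceil$ and $z=(\lfloor m/R\rfloor,\lfloor k/R\rfloor)$. Both coordinates of $z$ diverge, $\sigma(z)\sim R^{-1/3}\sigma$, and $g/R-g(z)=O(1/p(z))=o(\sigma(z))$. Hence eventually
$$R\big(g(z)+(K+1)\sigma(z)\big)\ge g+u\sigma .$$
$G(v)$ dominates a sum of $R$ independent copies of $G(z)$. By (a) our probability is thus at least $(\mathbb P(\xi_{\rm GUE}>K+1)-o(1))^R$. Letting $K\to\infty$ gives the first claim.

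The function $x\mapsto-\log\mathbb P(G(v)>x)$ is convex with derivative $\lambda_v$. The second claim follows by taking difference quotients between $u$ and $(1\pm\varepsilon)u$. $\square$

**Lemma 4.2.** *Fix $\delta,\varepsilon>0$ and let $0\le u\le L^{2/3}$. Let $S$ be an antichain whose directions lie in an interval of length $t^{-1/3}$. Suppose that $p(v)\ge\delta$ and $t-\sqrt t\le g(v)\le t-u\sigma(v)$ on $S$. Then for large $t$*
$$\mathbb P(G(S)>t)\le C\exp\big(-(\tfrac43-\varepsilon)u^{3/2}\big).$$

*Proof*: Let $b$ be one of the directions and fix a small $\theta>0$. Let $z$ be the integer part of $(1+\theta)t\,(b^2,(1-b)^2)$. For $v\in S$, the points $v$, $z$ and $z-v$ have coordinates of order $t$ and directions $b+O(t^{-1/3})$. By (2.2) and the linearity of $\ell_b$,
$$g(z-v)\ge g(z)-g(v)-Ct^{1/3}.$$
Also $\sigma(v)\ge(1-\theta)\sigma(z)$.

Condition on the weights in the diagram of $S$, and let $V$ be the maximizer in $S$. The rectangle $[V+\mathbf 1,z]$ is disjoint from this diagram. By (c), $G(V+\mathbf 1,z)\ge g(z-V)-Ct^{1/3}$ with conditional probability at least $\frac12$. Therefore
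$$\mathbb P(G(S)>t)\le2\,\mathbb P\big(G(z)>g(z)+((1-\theta)u-C)\sigma(z)\big),$$
and Lemma 4.1 applies. $\square$

For fixed $\delta>0$, we call $v$ a *bulk cell* if $p(v)\ge\delta$ and $t/2\le g(v)\le2t$.

**Lemma 4.3.** *Fix $\delta>0$ and let $t$ be large.*

(i) *On $\Omega_t$, if $v$ and $v+r\mathbf 1$ are bulk cells and $|r|\le t^{1/3}L^3$, then*
$$G(v+r\mathbf 1)-G(v)=r/p(v)+O(t^{1/4}L^4).$$

(ii) *Let $B_1,\dots,B_M$ be sets of bulk cells whose directions lie in intervals $J_1,\dots,J_M$ at mutual distance at least $\omega$. There are independent random variables $Y_i$ such that on $\Omega_t$*
$$|G(B_i)-Y_i|\le\Delta:=Ct^{1/3}/L\qquad\text{for all }i.$$

*Proof*: We work on $\Omega_t$. Let $v$ be a bulk cell and $b=a(v)$. For every rectangle in $[1,4t]^2$ with side lengths $d$, the passage time across it is at most
$$\ell_b(d)-2g(d)(a(d)-b)^2+CL^2t^{1/3}.$$
If $p(d)\ge\delta/2$, this follows from (2.2) and $\sigma(d)\le Ct^{1/3}$. Otherwise $|a(d)-b|\ge\delta/2$, and we use $L^2\sigma(d)\le\frac12\delta^2g(d)+CL^4$.

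Let $z$ lie on the geodesic to $v$ and put $d=v-z+\mathbf 1$. We have $G(z)+G(z,v)\ge G(v)\ge g(v)-CL^2t^{1/3}$ and $\ell_b(z)+\ell_b(d)=g(v)+O(1)$. Hence
$$g(z)(a(z)-b)^2+g(d)(a(d)-b)^2\le CL^2t^{1/3}. \tag{4.1}$$

(i) Put $v'=v+r\mathbf 1$. Take $z$ on the geodesic to $v'$ with $|v'-z|=\lfloor\sqrt t\rfloor$, and let $d'=v'-z+\mathbf 1$. By (4.1), all points of the segment from $d'-r\mathbf 1$ to $d'$ have direction $a(v)+O(Lt^{-1/12})$. In particular $z\le v$, and
$$G(v')-G(v)\le G(z,v')-G(z,v)\le g(d')-g(d'-r\mathbf 1)+CL^2t^{1/6}=r/p(v)+O(t^{1/4}L^4).$$
Exchanging $v$ and $v'$ gives the reverse inequality.

(ii) We may take $J_i$ to be the convex hull of the directions in $B_i$. Let $R=\lfloor tL^{-9}\rfloor$. Consider the up/right paths from a cell $z$ with $|z|=R$ to $B_i$, all of whose cells have direction within $\omega/3$ of $J_i$. Let $Y_i$ be the maximum, over these paths, of $g(z)$ plus the weight of the path without its first cell. The $Y_i$ depend on disjoint sets of weights.

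For the starting cells, $|G(z)-g(z)|\le CL^2R^{1/3}\le\Delta$. This gives $Y_i\le G(B_i)+\Delta$. By (4.1), the cells $z$ with $|z|\ge R$ on the geodesic to $v\in B_i$ satisfy $|a(z)-a(v)|\le CL^{11/2}t^{-1/3}\le\omega/3$. So this part of the geodesic is one of the allowed paths, and $G(B_i)\le Y_i+\Delta$. $\square$

## 5 The Gumbel bound

Let $\Gamma$ be a standard Gumbel variable, with distribution function $F(x)=\exp(-e^{-x})$ and variance $\pi^2/6$. It satisfies $F(x+s)=F(x)^{e^{-s}}$. We show that on the scale
$$\beta_j(t)=\Big(\frac t{2j\log t}\Big)^{1/3}$$
no last passage distribution rises faster. With $u_*=(L/4)^{2/3}$ one has $\beta_j(t)=(t/j)^{1/3}/(2\sqrt{u_*})$.

**Theorem 5.1.** *Fix $0<j\le\frac14$ and $s>0$. As $t\to\infty$,*
$$F_A\big(t+s\beta_j(t)\big)\le F_A(t)^{e^{-s}}+o(1),$$
*uniformly over all finite sets $A$ of cells with $p(v)\le j$ on $A$. For $j=\frac14$ there is thus no restriction on $A$.*

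*Proof*: Write $\beta=\beta_j(t)$, $t'=t+s\beta$ and $I=(t,t']$. We may take $A$ to be an antichain. If one of its cells has a coordinate larger than $2t$, then $F_A(t')=o(1)$ by the law of large numbers. So assume $A\subset[1,2t]^2$. Then $A$ has at most $2t$ cells.

Define the depth $u(v)=(t-g(v))/\sigma(v)$. Suppose that $m\wedge k>L^2$ and $u(v)\le U$, where $L^{1/2}\le U\le L^{2/3}$. Then $g(v)\ge(1-o(1))t$ and $t+2s\beta\le g(v)+(U+1)\sigma(v)$. Lemma 4.1 and the monotonicity of $\lambda_v$ give
$$\beta\,\lambda_v(t+2s\beta)\le(1+o(1))\,(U/u_*)^{1/2}\,(p(v)/j)^{1/3}. \tag{5.1}$$

Fix a small $\delta>0$. We sort the cells of $A$ into classes, each cell going to the first class that fits. For each class we bound the probability that its maximal passage time lies in $I$.

1. *$m\wedge k\le L^2$.* The diagram of this class has at most $4tL^2$ cells. By Pinsker's inequality, multiplying their weights by $t'/t$ changes their joint law by at most $(s\beta/t)(4tL^2)^{1/2}=o(1)$ in total variation. This bounds the probability.

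2. *$u(v)>L^{2/3}$.* By Lemma 4.1, $\mathbb P(G(v)>t)\le t^{-4/3+o(1)}$ for each cell. A union bound gives $o(1)$.

3. *$p(v)<\delta$.* By (3.1) and (5.1) with $U=L^{2/3}$, the probability is at most $2s(\delta/j)^{1/3}$.

4. *$u(v)\le L^{1/2}$.* By (3.1) and (5.1) with $U=L^{1/2}$, the probability is $O(L^{-1/12})$.

5. *$u(v)>(1+\delta)u_*$.* Cover the directions by $\lceil t^{1/3}\rceil$ intervals and apply Lemma 4.2 to each. The probability of exceeding $t$ is at most $Ct^{1/3}\exp(-(\frac43-\varepsilon)(1+\delta)^{3/2}L/4)$. This is $o(1)$ for small $\varepsilon$.

Let $B$ be the set of remaining cells. We have shown that
$$\mathbb P(G(A\setminus B)\in I)\le2s(\delta/j)^{1/3}+o(1). \tag{5.2}$$
The cells of $B$ are bulk cells with $L^{1/2}<u(v)\le(1+\delta)u_*$. We claim that, with $\theta=e^{-(1+\delta)s}$,
$$F_B(t')\le F_B(t)^\theta+o(1). \tag{5.3}$$

Cut the range of directions into consecutive intervals of length $\omega$, and number them. For some residue class modulo $\lfloor L\rfloor$, the maximizer in $B$ lies in an interval of this class with probability at most $1/\lfloor L\rfloor$. Delete the cells in these intervals. The rest of $B$ splits into groups $B_1,\dots,B_M$, $M\le t$, each of angular width at most $L\omega$, at mutual angular distance at least $\omega$. By Lemma 4.2,
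$$q_i:=\mathbb P(G(B_i)>t)\le CL^7\exp(-L^{3/4})=o(1).$$
Harris' inequality for the independent weights gives
$$F_B(t)\ge\prod_i(1-q_i)-o(1)\ge\exp\Big(-\sum_iq_i\Big)-o(1).$$
In the other direction, $\Delta=o(\beta)$. So (3.1) and (5.1) with $U=(1+\delta)u_*$ give $\mathbb P(G(B_i)>t'+2\Delta)\ge\theta q_i$. By Lemma 4.3(ii), and since $M\,\mathbb P(\Omega_t^c)=o(1)$,
$$F_B(t')\le\prod_iF_{B_i}(t'+2\Delta)+o(1)\le\exp\Big(-\theta\sum_iq_i\Big)+o(1).$$
This proves (5.3).

Finally we combine Proposition 3.2(ii) with (5.2), (5.3) and $F_A\le F_B$:
$$F_A(t')\le\mathbb P(G(A\setminus B)\in I)+F_A(t)\frac{F_B(t')}{F_B(t)}\le2s(\delta/j)^{1/3}+F_A(t)^\theta+o(1).$$
Let $\delta\to0$. $\square$

We call a family $(X_t)$ of real random variables *Gumbel-spread* if for every $s>0$
$$\limsup_{t\to\infty}\ \sup_x\Big[\mathbb P(X_t\le x+s)-\mathbb P(X_t\le x)^{e^{-s}}\Big]\le0. \tag{5.4}$$
Since $q\mapsto q^{e^{-s}}$ is concave, a uniform bound on the bracket passes to mixtures.

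**Lemma 5.2.** *If $(X_t)$ is Gumbel-spread, then $\liminf\operatorname{Var}X_t\ge\pi^2/6$. If $\operatorname{Var}X_t\to\pi^2/6$ along a sequence, then $X_t-\mathbb EX_t\Rightarrow\Gamma-\mathbb E\Gamma$ along this sequence.*

*Proof*: Let $Q_t$ and $Q$ be the quantile functions of $X_t$ and $\Gamma$. For $0<q<q'<1$ put $R_t=Q_t(q')-Q_t(q)$ and $R=Q(q')-Q(q)$. If $0<s<R$, then $q^{e^{-s}}<q'$. So for large $t$, (5.4) shows that $x<Q_t(q)$ implies $x+s\le Q_t(q')$. Hence $\liminf R_t\ge R$.

In $L^2$ of the triangle $\{q<q'\}$ one has $\|R_t\|^2=\operatorname{Var}X_t$ and $\|R\|^2=\pi^2/6$. Fatou's lemma gives the first claim, and also $\liminf\langle R_t,R\rangle\ge\|R\|^2$. Thus $\|R_t\|\to\|R\|$ forces $\|R_t-R\|\to0$. But $\|R_t-R\|^2$ is the variance of $Q_t-Q$ under Lebesgue measure on $(0,1)$, which gives the second claim. $\square$

## 6 Combs

Fix $a_*\in(0,1)$ and put $j=a_*(1-a_*)$. A *comb* at time $t$ in direction $a_*$ is a set of $M=t^{1/3+o(1)}$ cells
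$$z_i=\big(\lfloor ta_i^2\rfloor,\lfloor t(1-a_i)^2\rfloor\big),\qquad|a_i-a_*|\le2L^{-4},\qquad|a_i-a_{i'}|\ge2\omega\quad(i\ne i').$$
Its cells satisfy $g(z_i)=t+O(1)$ and $p(z_i)=j+O(L^{-4})$.

**Proposition 6.1.** *For a comb, $Z=\max_iG(z_i)$ has $\operatorname{Var}Z\sim\frac{\pi^2}6\beta_j(t)^2$.*

*Proof*: Write $\beta=\beta_j(t)$ and take $Y_i$ from Lemma 4.3(ii) with $B_i=\{z_i\}$. On an enlarged probability space there are independent $G_i'$ such that $(Y_i,G_i')$ has the law of $(Y_i,G(z_i))$. Let $Z'=\max_iG_i'$. Then $|Z-Z'|\le2\Delta$ outside an event of probability at most $(M+1)\mathbb P(\Omega_t^c)$. Both variables have fourth moments bounded by a power of $t$, so $\mathbb E(Z-Z')^2=o(\beta^2)$. It suffices to treat $Z'$.

Let $\Lambda(x)=\sum_i\mathbb P(G(z_i)>x)$, and define $x_t$ by $\Lambda(x_t)=1$. Lemma 4.1 gives
$$x_t-t\sim u_*(t/j)^{1/3}=\tfrac12L\beta .$$
It also gives $\beta\lambda_{z_i}(x_t+s\beta)\to1$, uniformly in $i$ and for bounded $s$. Hence $\Lambda(x_t+s\beta)\to e^{-s}$, while the terms of this sum tend to zero uniformly. So $(Z'-x_t)/\beta\Rightarrow\Gamma$.

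By Lemma 4.1 and monotonicity, $\beta\lambda_{z_i}(x)\ge\frac12$ for all $x\ge x_t-\frac14L\beta$. Therefore
$$\mathbb P(Z'>x_t+s\beta)\le e^{-s/2}\quad(s\ge0),\qquad\mathbb P(Z'\le x_t-s\beta)\le\exp(-e^{s/2})\quad(0\le s\le L/4).$$
At $s=L/4$ the last bound is $\exp(-t^{1/8})$, and $Z'\ge0$. Thus $(Z'-x_t)^2/\beta^2$ is uniformly integrable, and the variance converges. $\square$

## 7 Current fluctuations

### 7.1 Arbitrary initial measure

Put $\beta_n=2(n/\log n)^{1/3}$, and let $\mathcal M_n$ be the set of initial measures under which $T_n<\infty$ almost surely.

**Theorem 7.1.** *For every sequence $\mu_n\in\mathcal M_n$, the family $T_n/\beta_n$ is Gumbel-spread. Moreover*
$$\lim_{n\to\infty}\Big(\frac{\log n}n\Big)^{2/3}\inf_{\mu\in\mathcal M_n}\operatorname{Var}_\mu(T_n)=\frac{2\pi^2}3 .$$
*The limit is attained by a sequence of deterministic configurations. Along every sequence $\mu_n$ which attains it, $(T_n-\mathbb ET_n)/\beta_n\Rightarrow\Gamma-\mathbb E\Gamma$.*

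*Proof*: Let $\eta$ be deterministic, so that $T_n$ has the law of $G(A_n)\ge G((n,n))$. If $x\le4n-\sqrt n$, then $\mathbb P(T_n\le x+s\beta_n)=o(1)$ by (c). For larger $x$ one has $\beta_{1/4}(x)\ge(1-o(1))\beta_n$. We then apply Theorem 5.1 with $t=x$, $j=\frac14$ and any $s'>s$, and let $s'\downarrow s$.

This gives (5.4) uniformly in $\eta$, and hence for mixtures. Lemma 5.2 yields the lower bound and the last statement.

For the upper bound take $t=4n$ and the comb $a_i=\frac12+2i\omega$, $0\le i\le L^{-4}/\omega$. Here $z_0=(n,n)$, and every $z_i$ has second coordinate at most $n$. By (2.1), $h=\min_iW_{n,z_i}$ is a height function, and $D_n$ is the diagram of the comb. Apply Proposition 6.1. $\square$

The minimizing configuration consists of a jam on the left, then about $n^{1/3}(\log n)^{-10}$ alternating blocks of holes and particles, then vacuum. The rarefaction fans from the fronts of all the blocks compete at the origin at the same time.

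### 7.2 Initial step density

Fix $0<\rho_-\le1$ and $0\le\rho_+<1$. Let $\bar h(y)=(1-2\rho_-)y$ for $y\le0$ and $\bar h(y)=(1-2\rho_+)y$ for $y\ge0$. A family $(\mu_t)$ of initial measures *has profile* $(\rho_-,\rho_+)$ if
$$E_t:=\max_{|y|\le t}|h(y)-\bar h(y)|=o(t)\qquad\text{in $\mu_t$-probability.}$$
The two-sided Bernoulli measures of [PS] are examples. Put
$$b_-=1-\rho_-\wedge\tfrac12,\qquad b_+=1-\rho_+\vee\tfrac12,\qquad j_\pm=b_\pm(1-b_\pm),\qquad j=j_-\wedge j_+ ,$$
$$\gamma_t=j\beta_j(t)=\Big(\frac{j^2t}{2\log t}\Big)^{1/3}.$$

**Theorem 7.2.** (i) *If $(\mu_t)$ has profile $(\rho_-,\rho_+)$, then $N_t/t\to j$ in probability and $-N_t/\gamma_t$ is Gumbel-spread. Thus*
$$\liminf_{t\to\infty}\gamma_t^{-2}\operatorname{Var}_{\mu_t}(N_t)\ge\pi^2/6 .$$
*Along any sequence of times on which $\gamma_t^{-2}\operatorname{Var}_{\mu_t}(N_t)\to\pi^2/6$, one has $(\mathbb EN_t-N_t)/\gamma_t\Rightarrow\Gamma-\mathbb E\Gamma$.*

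(ii) *There is a family of deterministic configurations with this profile for which $\gamma_t^{-2}\operatorname{Var}(N_t)\to\pi^2/6$.*

(iii) *If $\rho_-=\rho_+=\rho$, there is a single deterministic configuration with $h(y)=(1-2\rho)y+o(|y|)$ for which $\liminf\gamma_t^{-2}\operatorname{Var}(N_t)=\pi^2/6$.*

*Proof*: (i) It suffices to treat deterministic families. Indeed, the estimates then hold uniformly on $\{E_t\le\varepsilon_tt\}$ for any $\varepsilon_t\to0$, and they pass to mixtures.

Let $n/t$ be close to $j$. Since $j<\rho_-$ and $j<1-\rho_+$, only sites $|y|<t$ contribute to $A_n$. With the sign $\pm$ equal to that of $y$, a direct computation gives
$$g(v_n(y))\le\ell_{b_\pm}(v_n(y))\le\frac{n+(\rho_\pm-1+b_\pm)y+E_t/2}{j_\pm}\le\frac{n+E_t/2}{j_\pm}. \tag{7.1}$$
If $h$ is replaced by $\bar h$, the curve $v_n(\cdot)$ passes through the two points $(n/j_\pm)(b_\pm^2,(1-b_\pm)^2)$, at which $g=n/j_\pm$. Thus $G(A_n)=n/j+o(t)$ on $\Omega_t$, and $N_t/t\to j$.

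To prove (5.4) we must compare $\mathbb P(N_t\ge n-r)$ with $\mathbb P(N_t\ge n)$, where $r=\lceil s\gamma_t\rceil$. By the law of large numbers just proved, only sequences with $n/t\to j$ need attention.

Fix $0<\delta\le j/2$. By (7.1) and (2.2) there is $c\in(0,\frac14)$ such that for large $t$ all cells of
$$B=\{v\in A_n:g(v)\ge(1-c)t\}$$
satisfy $|p(v)-j|\le\delta$. On $\Omega_t$ the other cells of $A_n$ have $G(v)\le t$. Also $B-r\mathbf 1\subset A_{n-r}$. Proposition 2.1 and Lemma 4.3(i) now give, for any $0\le r\le Ct^{1/3}$,
$$\mathbb P(N_t\ge n)=F_B(t)+o(1),\qquad\mathbb P(N_t\ge n-r)\le F_B\Big(t+\frac r{j-\delta}+Ct^{1/4}L^4\Big)+o(1). \tag{7.2}$$
Apply Theorem 5.1 to $B$, with $(j+\delta)\wedge\frac14$ in place of $j$, and let $\delta\to0$. This proves (5.4). The remaining statements follow from Lemma 5.2.

(ii) Choose a height function $h^0$ with $|h^0-\bar h|\le2$, and choose $a_*\in\{b_-,b_+\}$ with $a_*(1-a_*)=j$. Take the comb $a_i=a_*+L^{-4}+2i\omega$, $0\le i\le L^{-4}/(2\omega)$. Set
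$$n=\lfloor j(t-t^{3/4})\rfloor,\qquad h^{(t)}=h^0\wedge\min_iW_{n,z_i}.$$
We have $W_{n,z_i}(0)\ge ctL^{-4}$. For $a_*=\frac12$ this comes from the offset $L^{-4}$, and otherwise from $(a_*\wedge(1-a_*))^2<j$. So $h^{(t)}$ is a height function, and
$$h^{(t)}(y)=h^0(y)\qquad\text{for }|y|\le ctL^{-4}/2. \tag{7.3}$$
Since $z_i=t(a_*^2,(1-a_*)^2)+o(t)$, the tips of the wedges lie within $o(t)$ of the graph of $\bar h$. As $\bar h$ is 1-Lipschitz, the family $h^{(t)}$ has the required profile.

The diagrams $D_{n'}$ increase with $n'$. So $\tilde N=\#\{n'\ge1:G(D_{n'})\le t\}$ has the law of $N_t$. Let $|r|\le t^{1/3}L^3$. The diagram $D_{n+r}$ is the union of the corresponding diagram for $h^0$ and the rectangles $[\mathbf 1,z_i+r\mathbf 1]$. By (7.1), the cells of the former have $g\le t-\frac12t^{3/4}$, so on $\Omega_t$ their passage times are less than $t$. For the latter, Lemma 4.3(i) gives on $\Omega_t$
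$$\max_iG(z_i+r\mathbf 1)=Z+r/j+O(t^{1/3}/L),\qquad|Z-t|\le CL^2t^{1/3}.$$
Hence $\tilde N=n+j(t-Z)+O(t^{1/3}/L)$ on $\Omega_t$. Since $N_t$ is dominated by a Poisson variable of mean $t$, the event $\Omega_t^c$ contributes negligibly to second moments. Proposition 6.1 gives $\operatorname{Var}N_t\sim\frac{\pi^2}6\gamma_t^2$.

(iii) Now $a_*=1-\rho$. By (2.2), the tip of the $i$-th wedge lies below $\bar h$ by $2j\ell_{1-\rho}(z_i)-2n=O(tL^{-8})$. Thus $0\le h^0-h^{(t)}\le CtL^{-8}$.

Take $t_1$ large, $t_{l+1}=t_l^2$, and $h=\min_lh^{(t_l)}$. By (7.3) and the last bound, $h$ is a height function with $h(y)-\bar h(y)=o(|y|)$. At time $t_l$, the later modifications vanish on $|y|\le t_l$. The earlier ones change $h^0$ by $O(t_l^{1/2})$, which is negligible against the margin $t_l^{3/4}$. So the argument for (ii) applies along $(t_l)$, and (i) gives the matching lower bound. $\square$

### 7.3 Translation invariant measures

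Our examples focus many characteristics on one bond. This cannot happen at most bonds simultaneously, as we show by the touching paraboloid argument familiar from the Alexandrov–Bakelman–Pucci estimate.

**Theorem 7.3.** *For each $\rho\in(0,1)$ there is $c(\rho)>0$ such that every translation invariant ergodic initial measure of density $\rho$ satisfies*
$$\liminf_{t\to\infty}t^{-2/3}\operatorname{Var}(N_t)\ge c(\rho).$$

*Proof*: Put $\varphi_x(y)=h(y)+(y-x)^2/(2t)$ for $x\in\mathbb R$, $y\in\mathbb Z$. Call $x$ good if there is $y_*\in\mathbb Z$ with $\varphi_x(y)-\varphi_x(y_*)\ge(y-y_*)^2/(4t)$ for all $y$.

For $x'\in\mathbb R$, let $y_*(x')$ be the smallest minimizer of $h(y)+(y-x')^2/(4t)$. It is a nondecreasing step function of $x'$, and $|y_*(x')-x'|\le Ct$. The point $x=(x'+y_*(x'))/2$ is good, because
$$\frac{(y-x)^2}{2t}-\frac{(y-x')^2}{4t}-\frac{(y-y_*)^2}{4t}$$
does not depend on $y$. The map $x'\mapsto x$ is injective, has slope $\frac12$ between its jumps, and moves points by at most $Ct$. So the good points have lower density at least $\frac12$.

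By translation invariance, $[0,1]$ contains a good point with probability at least $\frac12$. In that case $|y_*|\le t+2$ and
$$\varphi_0(y)-\varphi_0(y_*)\ge\frac{(y-y_*)^2}{8t}-1\qquad\text{for all }y. \tag{7.4}$$
By the ergodic theorem the measure has profile $(\rho,\rho)$. Since $\operatorname{Var}N_t\ge\mathbb E\operatorname{Var}(N_t\,|\,\eta)$, it suffices to prove the bound for deterministic families with this profile which satisfy (7.4). Constants below depend only on $\rho$.

Let $n_0$ be an integer median of $N_t$. Put $r=\lceil\varepsilon t^{1/3}\rceil$ with $0<\varepsilon<1$, and $n=n_0+r$. Define $B\subset A_n$ as in (7.2), with $\delta=j/2$. For $v=v_n(y)$ we have $|v|=\frac12(g+y^2/g)$ and $y^2=g^2(1-4p)$. Therefore
$$\frac t2+\varphi_0(y)-2n=\frac{t-g(v)}2\Big(1-\frac{g(v)}t\big(1-4p(v)\big)\Big). \tag{7.5}$$
On $B$ the last factor lies in $[j,1]$.

The profile forces $y_*/t\to2\rho-1$, so $v_n(y_*)\in B$. Since $\mathbb P(G(v_{n_0}(y_*))\le t)\ge\frac12$, fact (c) gives $g(v_n(y_*))\le t+Ct^{1/3}$. From (7.4) and (7.5) we obtain
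$$t-g(v_n(y))\ge\frac{(y-y_*)^2}{4t}-Ct^{1/3}\qquad\text{on }B.$$
Consequently, for $U\ge1$, the cells of $B$ of depth $u(v)\le U$ have directions in an interval of length $C\sqrt U\,t^{-1/3}$.

Keep only the maximal cells of $B$. Apply Lemma 4.2 to the layers $i<u(v)\le i+1$ with $i\le L^{2/3}$, and treat deeper cells as in class 2 of the proof of Theorem 5.1. The probability that some cell of depth greater than $U$ has $G(v)>t$ is at most
$$C\sum_{i\ge U}\sqrt i\,e^{-i^{3/2}}+o(1).$$
Fix an integer $U=U(\rho)$ so large that this is below $\frac14$ and that Lemma 4.1 gives $\lambda_v(t+t^{1/3})\le Ct^{-1/3}$ for the remaining cells. For small $\varepsilon=\varepsilon(\rho)$, (7.2) with $2r$ in place of $r$ and (3.1) yield
$$\mathbb P(|N_t-n_0|<r)\le\mathbb P\big(t<G(B)\le t+5r/j\big)+o(1)\le\tfrac14+C\varepsilon+o(1)\le\tfrac12 .$$
As $n_0$ is a median, $(\operatorname{Var}N_t)^{1/2}\ge\mathbb E|N_t-n_0|\ge r/2$. $\square$

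## 8 Conclusions

With positive macroscopic current and a step profile, the scale $t^{1/3}$ of [PS] can be undercut by a factor of order $(\log t)^{1/3}$ and by no more. The Gumbel law is the only limit at the minimal variance. More generally, by the proof of Lemma 5.2, any two quantiles of the current are asymptotically at least as far apart as the corresponding Gumbel quantiles.

Some questions remain. Our fixed configuration attains the minimum only along a sparse sequence of times, and we do not know how dense such a sequence can be. We have not determined which other laws satisfying (5.4) occur on the minimal scale. Finally, Proposition 3.2 uses the RSK correspondence, and we have no substitute for it when particles may also jump to the left.

## References

[BB] R. Basu, S. Bhattacharjee, Limit theorems for extrema of Airy processes, preprint (2024).

[BBBK] J. Baslingker, R. Basu, S. Bhattacharjee, M. Krishnapur, Optimal tail estimates in β-ensembles and applications to last passage percolation, arXiv:2405.12215.

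[BC] G. Ben Arous, I. Corwin, Current fluctuations for TASEP: a proof of the Prähofer–Spohn conjecture, Ann. Probab. 39 (2011).

[BCS] M. Balázs, E. Cator, T. Seppäläinen, Cube root fluctuations for the corner growth model associated to the exclusion process, Electron. J. Probab. 11 (2006).

[BKM] J. Baslingker, M. Krishnapur, M. Madiman, Log-concavity in one-dimensional Coulomb gases and related ensembles, preprint (2024).

[BS] M. Balázs, T. Seppäläinen, Order of current variance and diffusivity in the asymmetric simple exclusion process, Ann. of Math. 171 (2010).

[CFS] S. Chhita, P. L. Ferrari, H. Spohn, Limit distributions for KPZ growth models with spatially homogeneous random initial conditions, Ann. Appl. Probab. 28 (2018).

[CLW] I. Corwin, Z. Liu, D. Wang, Fluctuations of TASEP and LPP with general initial data, Ann. Appl. Probab. 26 (2016).

[CP] L. Chen, F. Pu, Gumbel fluctuations of the maximum of the Airy$_1$ process, arXiv:2611.23658.

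[EJS] E. Emrah, C. Janjigian, T. Seppäläinen, Optimal-order exit point bounds in exponential last-passage percolation via the coupling technique, Probab. Math. Phys. 4 (2023).

[FN] P. L. Ferrari, P. Nejjar, Anomalous shock fluctuations in TASEP and last passage percolation models, Probab. Theory Related Fields 161 (2015).

[FS] P. L. Ferrari, H. Spohn, Scaling limit for the space-time covariance of the stationary totally asymmetric simple exclusion process, Comm. Math. Phys. 265 (2006).

[GH] S. Ganguly, M. Hegde, Sharp upper tail behavior of line ensembles via the tangent method, arXiv:2208.08922.

[J] K. Johansson, Shape fluctuations and random matrices, Comm. Math. Phys. 209 (2000).

[KR] S. Karlin, Y. Rinott, Classes of orderings of measures and related correlation inequalities I, J. Multivariate Anal. 10 (1980).

[LR] M. Ledoux, B. Rider, Small deviations for beta ensembles, Electron. J. Probab. 15 (2010).

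[MQR] K. Matetski, J. Quastel, D. Remenik, The KPZ fixed point, Acta Math. 227 (2021).

[Pak] I. Pak, Hook length formula and geometric combinatorics, Sém. Lothar. Combin. 46 (2001).

[Pr] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973).

[PS] M. Prähofer, H. Spohn, Current fluctuations for the totally asymmetric simple exclusion process, in *In and Out of Equilibrium*, Progr. Probab. 51 (2002); arXiv:cond-mat/0101200.

[R] E. M. Rains, A mean identity for longest increasing subsequence problems, arXiv:math/0004082.

[RRV] J. A. Ramírez, B. Rider, B. Virág, Beta ensembles, stochastic Airy spectrum, and a diffusion, J. Amer. Math. Soc. 24 (2011).
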